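# On the Convergence of Packet Arrivals from Selfish Transmitters Sharing a Multipacket Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number $S_n$ of packets sent at a fully-mixed Nash equilibrium by $n$ selfish transmitters with different costs. A packet that meets $k$ others succeeds with probability $g(k)$, where $g$ falls monotonically from $1$ to $0$. It is shown that $S_n$ converges in distribution, for every cost sequence and every infinite sequence of such equilibria, if and only if $(g(k)-g(k+1))/k!$ is log-concave with no internal zeros. The same condition characterizes the channels on which no game has two fully-mixed equilibria. Under this condition, the limit is identified exactly as a sum of a Poisson variable and countably many Bernoulli variables, and the variational distance to it is determined up to constant factors.

## I. Introduction

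Consider a group of transmitters, each deciding on its own whether to send a packet in a common time slot. On the collision channel, any two simultaneous packets destroy each other. For that channel, Inaltekin, Chiang, Poor and Wicker [1] proved that the number of packets sent at the fully-mixed equilibrium converges in distribution exactly when its mean converges to a positive finite limit. They also approximated it by Poisson and Bernoulli variables. Their theorem does not say whether the mean does converge, what the limit is, or how fast it is approached.

We answer these three questions. We also allow receivers that decode several packets at once, and determine exactly which such channels guarantee convergence at fully-mixed equilibria.

### A. Game Definition

A *channel* is a nonincreasing sequence $g(0),g(1),\dots$ with $g(0)=1$ and $g(k)\to0$. Fix costs $c_1,c_2,\dots\in(0,\infty)$.

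**Definition 1.** *In the game $G(n,\mathbf c,g)$, each node $i\in\{1,\dots,n\}$ transmits or backs off. Backing off pays $0$. If node $i$ transmits together with $k$ other nodes, it gains $1$ with probability $g(k)$ and loses $c_i$ otherwise.*

Put $w(k)=g(k)-g(k+1)$ for $k\ge0$ and $w(k)=0$ for $k<0$. Let $k_0$ and $k_1\le\infty$ be the infimum and supremum of $\{k:w(k)>0\}$.

**Definition 2.** *The channel is regular if $w(k)/k!$ is log-concave with no internal zeros. That is, the support of $w$ is an interval and*
$$(k+1)\,w(k)^2\ \ge\ k\,w(k-1)\,w(k+1)\qquad(k\ge1).\tag{1}$$

The following channels are regular:

- the collision channel, $g(k)=\mathbf 1\{k=0\}$;
- $M$-packet reception, $g(k)=\mathbf 1\{k<M\}$;
- geometric capture, $g(k)=\beta^k$ with $0<\beta<1$;
- capture of up to $M$ randomly chosen packets, $g(k)=\min\{1,M/(k+1)\}$.

A receiver that is equally likely to offer one-packet or three-packet reception is not regular.

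### B. A Note on Notation

We write $\|\cdot\|$ for the $\ell^1$ norm and $d_V$ for the $\ell^1$ distance between two distributions. The relation $x_n\asymp y_n$ means that $x_n/y_n$ stays between two positive constants for large $n$. Constants may depend on the channel and the cost sequence, but not on $n$. Sums of Poisson and Bernoulli variables always have independent terms. Le Cam's inequality [11] states that
$$d_V\Big(\sum_i Bern(p_i),\,Po\Big(\sum_i p_i\Big)\Big)\le2\sum_i p_i^2.\tag{2}$$

A *state* is a vector $\omega=(\lambda,q_1,q_2,\dots)\in\ell^1$, indexed from $0$, with $\lambda\ge0$ and $q_i\in[0,1]$. It defines
$$S(\omega)=Po(\lambda)+\sum_{i\ge1}Bern(q_i).$$
An index $i\ge1$ is *silent*, *mixing* or *persistent* according as $q_i=0$, $0<q_i<1$ or $q_i=1$. The support of $S(\omega)$ is an integer interval whose left end is the number of persistent indices. We call $\omega$ *unbounded* if this interval is unbounded.

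Let $S^i$ and $S^{ij}$ denote $S(\omega)$ without the indicated Bernoulli terms, where a superscript $0$ removes nothing. For $i,j\ge0$ define
$$A_i=\mathbb E\,g(S^i),\qquad W_i=\mathbb E\,w(S^i),\qquad H_{ij}=\mathbb E\,w(S^{ij})\quad(i\ne j).$$
Set $H_{00}=W_0$ and $H_{ii}=0$ for $i\ge1$, so that $H_{0i}=W_i$ for all $i$. We write $H(x,y)=\sum H_{ij}x_iy_j$ for $x,y\in\ell^1$, and $e_i$ for the unit vectors. Conditioning on individual terms gives
$$\frac{\partial A_i}{\partial\omega_j}=-H_{ij},\qquad A_i-A_0=q_iW_i,\qquad A_i-A_j=(q_i-q_j)H_{ij},\tag{3}$$
where $i,j\ge1$ in the last two identities.

### C. Nash Equilibria of $G(n,\mathbf c,g)$

Set
$$a_i=\frac{c_i}{1+c_i},\qquad \alpha=\inf_i a_i,\qquad \delta_i=a_i-\alpha.$$
We identify a vector $p$ of $n$ transmission probabilities with the state $(0,p_1,\dots,p_n,0,\dots)$. Transmitting pays node $i$ an expected $(1+c_i)(A_i(p)-a_i)$. Thus $p\in(0,1)^n$ is a fully-mixed Nash equilibrium (FMNE) if and only if $A_i(p)=a_i$ for $1\le i\le n$. For an FMNE $p^{(n)}=(p_{i,n})_{i\le n}$, write $S_n=S(p^{(n)})$.

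The corresponding *limit equations* for a state $\omega$ are
$$A_0(\omega)=\alpha,\qquad A_i(\omega)=a_i\quad(i\ge1).\tag{4}$$

Call a state *admissible* if it has at most $k_1$ persistent indices and $\mathbb P\{S(\omega)\ge k_0+2\}>0$. An FMNE is admissible, because $A_1<1$ forces $n-1\ge k_0+1$.

A solution of (4) is also admissible. If it has $m$ persistent indices, any other index $i\ge1$ gives $0<a_i\le g(m)$, so $m\le k_1$. If $\lambda=0$, then $\alpha<1$ gives a nonsilent index $i$, and $a_i<1$ gives $k_0+1$ further ones.

At an admissible state of a regular channel, the support of $S^{ij}$ meets $[k_0,k_1]$. Hence
$$H_{00}>0,\qquad H_{ij}>0\quad(i\ne j).\tag{5}$$

### D. Review: Collision Channel

Theorem 2 of [1] concerns the collision channel and assumes that an FMNE exists for every $n\ge2$. It says that $S_n$ converges in distribution if and only if $\sum_i p_{i,n}$ has a limit in $(0,\infty)$. In that case, for each $\epsilon>0$, the variable $S_n$ is eventually within $\epsilon$ in $d_V$ of a Poisson variable plus finitely many Bernoulli variables. The proof uses a closed formula for $p_{i,n}$. We have no such formula for a general channel, where the FMNE need not even be unique.

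### E. Related Work

Inaltekin and Wicker [2] described the equilibria of the collision game and gave optimal convergence rates for identical nodes. MacKenzie and Wicker [3] studied identical selfish nodes under multipacket reception. Equilibrium conditions for general channels appear in [4] and [5]. The paper [5] also gives a Poisson–Bernoulli type approximation for large populations, and is the closest work after [1]. Our Lemma 1 is a statement of that type, and we do not claim it as new. We have not been able to consult the full texts of [4] and [5].

To our knowledge, the characterization of channels, the convergence without a hypothesis on the means, and the two-sided rate for heterogeneous costs are new. In other models, Kalandrakis [6] proves generic nondegeneracy of equilibria of participation games, and Harks [12] characterizes uniqueness in atomic splittable congestion games by a curvature condition.

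Two of our methods have known sources. The link between log-concavity and Hessians with one positive eigenvalue comes from the theory of Lorentzian polynomials [7], [8]. Deducing injectivity on a box from signs of Jacobian minors goes back to Gale and Nikaido [9], and to Inada [10] for negative minors. We prove the versions we need, since our states have infinitely many coordinates and may lie on the boundary.

## II. Limiting Behavior of $S_n$ under Multipacket Reception

An example shows what goes wrong without regularity: the limit equations can have two nondegenerate solutions.

**Example.** Let $g$ be any channel that is not regular. With $Bin$ denoting an independent binomial variable, put
$$\gamma_j(\lambda,q)=\mathbb E\,g\big(Po(\lambda)+Bin(j,q)\big),\qquad N_j(\lambda,q)=\mathbb E\,w\big(Po(\lambda)+Bin(j,q)\big),$$
$$J_m=mN_{m-1}^2-(m-1)N_mN_{m-2}.$$

We first find $m\ge2$ for which $J_m$ takes a negative value. If (1) fails at $k$, then $J_{k+1}(0,1)<0$. Otherwise the support of $w$ has two consecutive elements $j$ and $l$ with $l\ge j+2$. Take $m=j+2$ and $q=1$. As $\lambda\downarrow0$, the product $N_mN_{m-2}$ has exact order $\lambda^{l-j-2}$, while $N_{m-1}^2$ has order $\lambda^{2(l-j-1)}$. In both cases, continuity gives $\lambda^*>0$ and $q^*\in(0,1)$ with $J_m(\lambda^*,q^*)<0$.

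Let $a=\gamma_{m-1}(\lambda^*,q^*)$. For $\lambda>0$ and $q<1$, all $N_j$ are positive, and
$$\partial_\lambda\gamma_j=-N_j,\qquad \partial_q\gamma_j=-jN_{j-1}.$$
Also $\gamma_j\to0$ as $\lambda\to\infty$. Hence $\gamma_{m-1}(\lambda(q),q)=a$ defines a smooth function $\lambda(q)\ge\lambda^*$ on $[0,q^*]$. The function $\chi(q)=\gamma_m(\lambda(q),q)$ satisfies $\chi'=-J_m/N_{m-1}$. Since $J_m=N_0^2$ at $q=0$, we get $\chi'(0)<0<\chi'(q^*)$.

Every value slightly above $\min\chi$ is therefore taken at least twice in $(0,q^*)$. By Sard's theorem, we can choose such a value $\alpha$ that is not critical. Then $0<\alpha<a<1$. Choose the costs so that $a_i=a$ for $i\le m$ and $a_i=\alpha$ for $i>m$. For two different values of $q$, the state
$$\omega=(\lambda(q),\underbrace{q,\dots,q}_{m},0,\dots)$$
solves (4) and has $J_m\ne0$. The two laws of $S(\omega)$ differ, because their generating functions have different zeros.

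Finally, $H$ is injective on $\ell^1$ at both states. At any state of any channel, subtracting two rows of $Hy=0$ gives
$$y_jW_0=0\ \text{ if }q_j=0,\qquad (y_i-y_j)H_{ij}=0\ \text{ if }q_i=q_j.\tag{6}$$
Here this forces $y_j=0$ for $j>m$ and $y_1=\dots=y_m=t$ for some $t$. Rows $0$ and $1$ become
$$N_my_0+mN_{m-1}t=0,\qquad N_{m-1}y_0+(m-1)N_{m-2}t=0.\tag{7}$$
The determinant is $-J_m\ne0$, so $y=0$. ∎

Five lemmas prepare the main theorem. The first shows that subsequential limits solve (4).

**Lemma 1.** *On any channel, let $p^{(n)}$ be an FMNE for each $n$ in an infinite set. Then $\sum_i\delta_i<\infty$ and $A_0(p^{(n)})=\alpha+O(1/n)$. Every subsequence has a further subsequence along which, for some solution $\omega$ of (4),*
$$\begin{gathered}p_{i,n}\to q_i\ \ (i\ge1),\qquad \sum_i p_{i,n}\to\|\omega\|,\qquad d_V(S_n,S(\omega))\to0,\\ \max_{0\le i\le n}|W_i(p^{(n)})-W_i(\omega)|\to0.\end{gathered}\tag{8}$$

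*Proof.* If $\sum_i p_{i,n}\to\infty$ along a subsequence, Chebyshev's inequality gives $S_n^1\to\infty$ in probability. This contradicts $A_1=a_1>0$. Hence $\sum_i p_{i,n}\le C$.

By (3), $0\le a_i-A_0(p^{(n)})\le p_{i,n}$. Summing gives $\sum_{i\le n}(a_i-\min_{j\le n}a_j)\le C$, and so $\sum_i\delta_i\le C$. It also gives
$$\alpha-C/n\le A_0(p^{(n)})\le\min_{j\le n}a_j\le\alpha+C/n.$$

For distinct $i,j\in\{1,\dots,n\}$, the support $\{0,\dots,n-2\}$ of $S_n^{ij}$ contains $k_0$, so $H_{ij}>0$. By (3), $a_i\ge a_j$ implies $p_{i,n}\ge p_{j,n}$. Therefore
$$p_{j,n}\le C/r_j,\qquad r_j=|\{i\le j:a_i\ge a_j\}|.$$
We have $r_j\to\infty$. If infinitely many $\delta_i$ are positive, this follows from $\delta_j\to0$. Otherwise $r_j=j$ for large $j$.

Pass to a subsequence on which each $p_{i,n}$ converges to some $q_i$ and $\sum_i p_{i,n}$ converges. By Fatou's lemma, the latter limit equals $\lambda+\sum_i q_i$ with $\lambda\ge0$.

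In both $S_n$ and $S(\omega)$, replace the Bernoulli terms with index above $M$ by a Poisson variable of the same mean. By (2), each replacement costs at most $2C^2/\min_{j>M}r_j$. Letting $n\to\infty$ and then $M\to\infty$ proves $d_V(S_n,S(\omega))\to0$.

The same argument applies with one fixed Bernoulli term removed. Thus $\omega$ solves (4) and each $W_i$ converges. This convergence is uniform in $i$, since $|W_i-W_0|\le C/r_i$ at all the states involved. ∎

Call a bounded symmetric form *hyperbolic* if it is positive definite on no two-dimensional subspace. We use two elementary facts.

**(F1)** *If $H$ is hyperbolic, $H(e,e)>0$ and $H(e,y)=0$, then $H(y,y)\le0$, with equality only if $Hy=0$.*

The inequality holds because $e$ and $y$ cannot span a positive plane. In the case of equality, the Cauchy–Schwarz inequality for $-H$ on $e^\perp=\{x:H(e,x)=0\}$ makes $y$ orthogonal to $e^\perp$ as well as to $e$.

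**(F2)** *If $H_{kk}=0$ and $H_{0k}>0$, then $H$ is hyperbolic if and only if $H(y,y)\le0$ whenever $H(e_k,y)=0$.*

The condition is sufficient because every plane contains a nonzero vector of this hyperplane. Conversely, suppose $H(e_k,y)=0$ and $H(y,y)>0$. The Gram determinant of $y$ and $e_k+\epsilon e_0$ is $2\epsilon H_{0k}H(y,y)+O(\epsilon^2)$, which is positive for small $\epsilon>0$.

**Lemma 2.** *On a regular channel, $H$ is hyperbolic at every state.*

*Proof.* First take a state $(0,q_1,\dots,q_n,0,\dots)$, restrict $H$ to the indices $0,\dots,n$, and suppose that $w(k)>0$ for all $k\ge0$.

Let all $q_i\in\{0,1\}$, with $m$ of them equal to $1$. Let $Y$ be the sum of $x_i$ over the persistent indices and $X$ the sum over all other indices. Then
$$H(x,x)=w(m)\Big(X^2-\sum_{j\text{ silent}}x_j^2\Big)+2w(m-1)XY+w(m-2)\Big(Y^2-\sum_{i\text{ persistent}}x_i^2\Big).$$
For $m=0$ this is at most $w(0)X^2$. For $m\ge1$ it is at most
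$$w(m)X^2+2w(m-1)XY+\tfrac{m-1}{m}w(m-2)Y^2,$$
a binary form whose determinant is nonpositive by (1). So $H$ is hyperbolic at the vertices of $[0,1]^n$.

The matrix $H$ is affine in each $q_k$, and its $k$th row does not depend on $q_k$. By (F2), hyperbolicity at $q_k=0$ and $q_k=1$ implies hyperbolicity in between. Treating the coordinates one at a time covers the whole cube.

This argument used only positivity and (1). If $w$ has zeros, extend $w(k)/k!$ outward from its support geometrically, with ratio $\epsilon$. For small $\epsilon$ this preserves (1), and we let $\epsilon\to0$. Limits of hyperbolic matrices are hyperbolic.

For a general state, each leading block of $H$ is a limit of the corresponding blocks at the finite states with probabilities $q_1,\dots,q_N$ followed by $N$ copies of $\lambda/N$. This follows from (2). Finitely supported vectors are dense in $\ell^1$, which completes the proof. ∎

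**Lemma 3.** *Let the channel be regular. Let $\omega$ be an admissible state that is unbounded or has no persistent index. Then $H(\omega)$ is injective on $\ell^1$.*

*Proof.* Let $Hy=0$, and let $m$ be the number of persistent indices. By (5) and (6), $y$ vanishes on the silent indices and has a common value $t$ on the persistent ones. Put $t=0$ if $m=0$.

*Removing an index.* Let $k$ be mixing, with $W_k>0$. Put $y'=y-y_ke_k$, and let $H^0,H^1$ be the matrices obtained by setting $q_k=0,1$. From $Hy=0$ and $H_{kk}=0$ we get $H(e_k,y')=0$ and
$$0=H(y',y')=(1-q_k)H^0(y',y')+q_kH^1(y',y').$$
The three matrices have the same $k$th row. By Lemma 2 and (F2), both terms on the right are nonpositive, so $H^0(y',y')=0$. Rows $0$ and $k$ of $H^0$ agree outside column $k$, so $H^0(e_0,y')=0$. Since $H^0_{00}=W_k>0$, (F1) gives $H^0y'=0$.

For a finite set $F$ of mixing indices, obtain $\omega^F$ and $y^F$ by setting the coordinates at all other mixing indices to zero. Suppose $W_0(\omega^F)>0$. We may remove those other indices one at a time, because the support at each intermediate state contains that of $S(\omega^F)$. Passing to the limit in $\ell^1$ gives
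$$H(\omega^F)\,y^F=0.\tag{9}$$

*Case 1: $\lambda>0$.* Since $m\le k_1$, (9) holds for every $F$. Take $F=\emptyset$. If $m=0$, we obtain $y_0=0$. If $m\ge1$, we obtain (7) with $q=1$. For $m=1$ its determinant is $-N_0^2\ne0$.

For $m\ge2$, consider the entire function $f(s)=\sum_k w(k)s^k/k!$. Put
$$b_j=f^{(j)}/j!,\qquad \Delta_j=b_j^2-b_{j-1}b_{j+1}.$$
Then $N_j(s,1)=e^{-s}j!\,b_j(s)$, and so
$$J_{j+1}(s,1)=e^{-2s}(j+1)!\,j!\,\Delta_j(s).$$
At the state with Poisson parameter $s$ and $j+1$ persistent indices, the Gram determinant of $e_0$ and $e_1+\dots+e_{j+1}$ is $-(j+1)J_{j+1}(s,1)$. Lemma 2 therefore gives $\Delta_j(s)\ge0$ for all $j\ge1$ and $s>0$.

Suppose that $\Delta_j(\lambda)=0$ with $b_{j-1}(\lambda),b_j(\lambda)>0$. Then $b_{j+1}(\lambda)>0$. Since $\lambda$ minimizes $\Delta_j$, at $\lambda$ we have
$$0=\Delta_j'=(j+2)(b_jb_{j+1}-b_{j-1}b_{j+2}).$$
This implies $\Delta_{j+1}(\lambda)=0$. By induction, the Taylor coefficients of $f$ at $\lambda$ are eventually geometric with positive ratio. That is impossible for an entire function.

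As $b_{m-2}(\lambda)$ and $b_{m-1}(\lambda)$ are positive, it follows that $J_m(\lambda,1)>0$. Thus $y_0=t=0$ for every $m$. Row $0$ of (9) with $F=\{j\}$ now gives $y_j=0$ for each mixing $j$.

*Case 2: $\lambda=0$.* For a finite set $B$ of mixing indices, put $l=m+|B|$ and $\sigma(B)=\sum_{j\in B}y_j/q_j$. We claim that
$$y_0w(l)+\big(mt+\sigma(B)\big)w(l-1)=0,\tag{10}$$
and, if $m\ge1$,
$$y_0w(l-1)+\big((m-1)t+\sigma(B)\big)w(l-2)=0.\tag{11}$$

Let $B$ be the random subset of $F$ containing each $j$ independently with probability $q_j$. Row $0$ of (9) says that the left side of (10) has mean zero. A persistent row says the same of (11). If $W_0(\omega^F)=0$, then $m+|F|<k_0$ and these means vanish trivially. Since $\mathbb P\{B=F\}>0$, induction on $|F|$ proves the claim.

Suppose $m=0$. Equation (10) with $|B|=k_0$ gives $y_0=0$. With $|B|=k_0+1$ it gives $\sigma(B)=0$. There are at least $k_0+2$ mixing indices, so exchanging one element of $B$ shows that all $y_j/q_j$ are equal. They are therefore zero.

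Suppose $m\ge1$. Then $\omega$ is unbounded and has infinitely many mixing indices. Let $k=\max(k_0,m)$, so that $w(k)>0$. Equation (10) with $l=k+1$ shows that all $y_j/q_j$ are equal. Comparing it with (11) for $l=k+2$ shows that their common value is $t$. Hence
$$y_0w(l)+t\,l\,w(l-1)=0\qquad(l\ge m).$$
If $t\ne0$, the case $l=k+1$ gives $y_0\ne0$, and the recursion makes $w$ unbounded. So $t=0$, and the case $l=k$ gives $y_0=0$. ∎

The next lemma turns this local nondegeneracy into global uniqueness.

**Lemma 4.** *Let the channel be regular. Let $\omega,\omega'$ be admissible, and let $\omega$ be unbounded or have no persistent index. Suppose that the two states agree outside a set $I\subseteq\{0,1,\dots\}$ with $|I|\ge2$, and that $A_i(\omega)=A_i(\omega')$ for $i\in I$. Then $\omega=\omega'$.*

*Proof.* Suppose $x=\omega'-\omega\ne0$, with positive and negative parts $x^+$ and $x^-$. Define
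$$\omega(u,v)=\omega+ux^+-vx^-,\qquad (u,v)\in[0,1]^2.$$
The support of $S(\omega(u,v))$ contains that of $S(\omega)$ when $u,v<1$, and that of $S(\omega')$ when $u,v>0$. So (5) holds except possibly at the corners $(1,0)$ and $(0,1)$, and Lemma 3 applies in the open square.

If $x$ has only one sign, choose $i$ with $x_i\ne0$ and $j\in I\setminus\{i\}$. By (3) and (5), $A_j$ is strictly monotone from $\omega$ to $\omega'$, a contradiction. Hence $x^+$ and $x^-$ are both nonzero. Put
$$f^\pm(u,v)=\sum_i x_i^\pm\big(A_i(\omega(u,v))-A_i(\omega)\big),$$
$$P=H(x^+,x^+),\qquad Q=H(x^-,x^-),\qquad R=H(x^+,x^-).$$
Both $f^+$ and $f^-$ vanish at $(0,0)$ and $(1,1)$, and
$$f^+_u=-P,\qquad f^+_v=R,\qquad f^-_u=-R,\qquad f^-_v=Q.$$
Away from the two exceptional corners, $R>0$.

If $x^+$ is a multiple of some $e_i$ with $i\ge1$, then $P\equiv0$ and $f^+(1,1)>f^+(0,0)$, a contradiction. Otherwise $P>0$ away from those corners. The nonzero vector $y=Rx^+-Px^-$ satisfies
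$$H(x^+,y)=0,\qquad H(y,y)=P(PQ-R^2).$$
By Lemmas 2 and 3 and (F1), $PQ<R^2$ in the open square.

For $0<u<1$ we have $f^+(u,0)<0<f^+(u,1)$. So $f^+(u,v(u))=0$ defines a smooth function $v(u)\in(0,1)$ with $v'=P/R$. Since $f^+(0,\cdot)$ and $f^+(1,\cdot)$ are strictly increasing, $v(0+)=0$ and $v(1-)=1$. But
$$\frac{d}{du}f^-(u,v(u))=\frac{PQ-R^2}{R}<0,$$
which contradicts $f^-(0,0)=f^-(1,1)$. ∎

The last lemma passes from the limit equations back to finite games. It does not require regularity.

**Lemma 5.** *Let $\omega$ be an unbounded solution of (4) at which $H$ is injective and all $W_i$ are positive. Put*
$$\tau_n=\lambda+\sum_{i>n}q_i,\qquad V_n=\sum_{i>n}q_i^2,\qquad \rho_n=\frac{\tau_n}{n}+V_n.$$

*(a) If $\omega$ has no persistent index, then there are FMNEs for all large $n$ with $d_V(S_n,S(\omega))\asymp\rho_n$.*

*(b) Whether or not $\omega$ has a persistent index, every sequence of FMNEs satisfying (8) has $d_V(S_n,S(\omega))\asymp\rho_n$.*

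*Proof.* Note that $\tau_n>0$, $\rho_n\to0$ and $\rho_n=o(\tau_n)$.

*Step 1: Linearization.* In the convolution algebra of summable sequences, let $U=(-1,1,0,\dots)$. For complex $\theta\in\ell^1$ put
$$\mu_\theta=e^{\theta_0U}\prod_{i\ge1}(1+\theta_iU).$$
Let $\mu^i_\theta$ omit the $i$th factor of the product, with $\mu^0_\theta=\mu_\theta$. At a state these are the laws of the $S^i$. Pairing them with $g$ and $w$ extends $A_i$ and $W_i$ to holomorphic functions. These functions are bounded on bounded sets, uniformly in $i$, and hence so are their derivatives. The identity $A_i-A_0=\theta_iW_i$ remains valid, and $|W_i-W_0|\le C|\theta_i|$ on bounded sets.

Define $\Phi:\ell^1\to\ell^1$ by
$$\Phi(z)_0=A_0(\omega+z)-\alpha,\qquad \Phi(z)_i=(q_i+z_i)W_i(\omega+z)-\delta_i.$$
Then $\Phi(0)=0$. By (3), the derivative $L=\Phi'(0)$ satisfies $(Lz)_0=-(Hz)_0$ and $(Lz)_i=(Hz)_0-(Hz)_i$. So $L$ is injective.

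We can also write $L=\operatorname{diag}(W_0,W_1,\dots)+K$, where $K$ is bounded and $|(Kz)_i|\le Cq_i\|z\|$ for $i\ge1$. The diagonal part is invertible because $W_i\to W_0>0$. Let $\Pi_n$ be the projection onto the space $\ell^1_n$ of vectors supported on $\{0,\dots,n\}$. Then $\|K-\Pi_nK\|\to0$, so $K$ is compact and $L$ is invertible by the Fredholm alternative. For large $n$, the restrictions $L_n=\Pi_nL|_{\ell^1_n}$ therefore have uniformly bounded inverses.

*Step 2: The finite equations.* For $z\in\ell^1_n$, put
$$\eta=\frac{\tau_n+z_0}{n},\qquad p_i=q_i+z_i+\eta\quad(1\le i\le n).$$
Define $\Phi_n(z)\in\ell^1_n$ by
$$\Phi_n(z)_0=A_0(p)-\alpha+\eta W_0(p),\qquad \Phi_n(z)_i=p_iW_i(p)-\delta_i-\eta W_0(p).$$
Adding coordinates $0$ and $i$ shows that $\Phi_n(z)=0$ implies $A_i(p)=a_i$.

Let $z$ be complex with $\|z\|\le1$, and put $\theta=\omega+z$. Then $|\eta|\le C/n$, $\|p\|\le C$, and
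$$\mu_\theta=\prod_{1\le i\le n}\big[(1+\theta_iU)e^{\eta U}\big]\prod_{i>n}\big[(1+q_iU)e^{-q_iU}\big].$$
The $i$th factor of the first product differs from $1+p_iU$ by $O(|\eta||\theta_i|+|\eta|^2)$. These errors sum to $O(|\eta|)$. The second product is $1-\frac12V_nU^2+o(V_n)$. Hence, uniformly in $z$,
$$\mu_p=\mu_\theta+\tfrac12V_nU^2\mu_\theta+O(|\eta|)+o(V_n).\tag{12}$$
Omitting one Bernoulli factor leaves an extra $e^{\eta U}=1+O(|\eta|)$. So we also have $\|\mu^i_p-\mu^i_\theta\|\le C(|\eta|+V_n)$ for $i\le n$.

For $1\le i\le n$,
$$\Phi_n(z)_i-\Phi(z)_i=\theta_i\big(W_i(p)-W_i(\theta)\big)+\eta\big(W_i(p)-W_0(p)\big).$$
Summing, and including coordinate $0$, gives
$$\|\Phi_n(z)-\Pi_n\Phi(z)\|\le C(|\eta|+V_n).$$
By Cauchy's estimate, the derivative of this difference tends to zero uniformly on $\|z\|\le\frac12$. In addition, $\|\Phi_n(0)\|\le C\rho_n$.

Consequently there is a fixed $r>0$ such that, for large $n$, the map $z\mapsto z-L_n^{-1}\Phi_n(z)$ is a $\frac12$-contraction of the real ball $\|z\|\le r$ into itself. So $\Phi_n$ has exactly one zero $z$ in that ball, and
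$$\|z\|=O(\rho_n),\qquad \eta=\frac{\tau_n+O(\rho_n)}{n}\sim\frac{\tau_n}{n}.\tag{13}$$
At this zero, $W_i(p)-W_i(\omega)\to0$ uniformly in $i\le n$.

*Step 3: The rate.* Equations (12) and (13) give $\|\mu_p-\mu_\omega\|=O(\rho_n)$. Since $|g|\le1$, we also have
$$\|\mu_p-\mu_\omega\|\ge|A_0(p)-\alpha|=\eta W_0(p)\asymp\tau_n/n.$$
Suppose that $\|\mu_p-\mu_\omega\|=o(\rho_n)$ along a subsequence. Then $\tau_n/n=o(\rho_n)$, so $\eta=o(V_n)$ and $\|z\|=O(V_n)$. Expanding (12) gives
$$\sum_{i=0}^n z_iU\mu^i_\omega+\tfrac12V_nU^2\mu_\omega=o(V_n).$$
Evaluate generating functions at $1+s$, where $-\frac12<s<0$. This sends $U$ to $s$ and $\mu_\omega$ to a positive number. Therefore
$$\frac1{V_n}\Big(z_0+\sum_{i=1}^n\frac{z_i}{1+q_is}\Big)\longrightarrow-\frac s2.$$
The functions on the left are holomorphic and uniformly bounded on $\operatorname{Re}s>-\frac12$. By Montel's theorem and the identity theorem, $-s/2$ would be bounded on that half-plane, which is false. Hence $\|\mu_p-\mu_\omega\|\asymp\rho_n$.

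*Step 4: Identifying the equilibria.* For large $n$, the zero of Step 2 satisfies $p_iW_i(p)=\delta_i+\eta W_0(p)>0$, so $p_i>0$. If no index is persistent, then $\max_i q_i<1$, and (13) gives $p_i<1$. Thus $p$ is an FMNE, which proves (a).

For (b), let $p$ now denote the given FMNE, and set
$$\eta=\frac{\alpha-A_0(p)}{W_0(p)},\qquad z_0=n\eta-\tau_n,\qquad z_i=p_i-q_i-\eta\quad(1\le i\le n).$$
Then $\Phi_n(z)=0$, and $\eta=O(1/n)$ by Lemma 1. By (3),
$$z_i=\delta_i\Big(\frac1{W_i(p)}-\frac1{W_i(\omega)}\Big)+\eta\,\frac{W_0(p)-W_i(p)}{W_i(p)}.$$
Using (8), $\sum_i\delta_i<\infty$ and $|W_0(p)-W_i(p)|\le p_i$, we get $\sum_{i\ge1}|z_i|\to0$. Also
$$z_0=\sum_i p_i-\|\omega\|-\sum_{i\ge1}z_i\to0.$$
So $z$ is eventually the unique zero of Step 2, and Step 3 applies. ∎

We can now state the main result.

**Theorem 1.** *For a channel $g$, the following are equivalent.*

1. *The channel is regular.*
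2. *No game $G(n,\mathbf c,g)$ has more than one FMNE.*
3. *For every cost sequence, and every choice of an FMNE for each $n$ in an infinite set, $S_n$ converges in distribution along that set.*

*Moreover, the following hold on a regular channel.*

*(a) If an FMNE exists for infinitely many $n$, then (4) has exactly one solution $(\lambda,q_1,q_2,\dots)$, and this solution is unbounded. Along those $n$, we have $p_{i,n}\to q_i$, $\sum_i p_{i,n}\to\lambda+\sum_i q_i\in(0,\infty)$, and*
$$d_V\Big(S_n,\ Po(\lambda)+\sum_{i\ge1}Bern(q_i)\Big)\ \asymp\ \frac1n\Big(\lambda+\sum_{i>n}\delta_i\Big)+\sum_{i>n}\delta_i^2.\tag{14}$$

*(b) If (4) has an unbounded solution with all $q_i<1$, then an FMNE exists for all large $n$. Every unbounded state with all $q_i<1$ is the limit in (a) for some cost sequence.*

*Proof.* $\Longrightarrow$: Let the channel be regular. Statement 2 is Lemma 4 with $I=\{1,\dots,n\}$.

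Suppose that an FMNE exists for infinitely many $n$. By Lemma 1, (4) has a solution. If some solution $\omega$ were bounded, choose such an $n$ with $q_i=0$ for all $i\ge n$. Lemma 4, applied to $p^{(n)}$ and $\omega$ with $I=\{1,\dots,n\}$, would give $p_{n,n}=q_n=0$, which is impossible. So all solutions are unbounded. Lemma 4 with $I=\{0,1,\dots\}$ then shows that there is only one.

All subsequential limits in Lemma 1 therefore coincide, and (8) holds along the whole sequence. This proves statement 3 and the limits in (a). By (5) and Lemma 3, Lemma 5(b) applies. Since $\delta_i=q_iW_i$ and $0<\inf_i W_i\le\sup_i W_i\le1$, its conclusion is (14).

The first claim of (b) follows from (5), Lemma 3 and Lemma 5(a). For the second, take such a state $\omega$ and define the costs by $a_i=A_i(\omega)$. Each $S^i$ has full support, so $a_i\in(0,1)$. By (3), $\inf_i a_i=A_0(\omega)$. Thus $\omega$ solves (4).

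$\Longleftarrow$: Suppose the channel is not regular, and take the costs of the Example. Its two solutions of (4) have $\lambda>0$, no persistent index, positive $W_i$ and injective $H$. By Lemma 5(a), for all large $n$ there are two FMNEs whose arrival distributions approach different limits. So statement 2 fails. Using one equilibrium for even $n$ and the other for odd $n$ shows that statement 3 fails. ∎

On the collision channel, (4) reads $e^{-\lambda}\prod_j(1-q_j)=\alpha$ and $\alpha/(1-q_i)=a_i$. This gives the following explicit result.

**Corollary 1.** *On the collision channel, suppose that an FMNE exists for infinitely many $n$. Then $S_n$ and its mean converge along those $n$, and (14) holds with*
$$q_i=1-\frac{\alpha}{a_i},\qquad \lambda=\log\frac1\alpha-\sum_{i\ge1}\log\frac{a_i}{\alpha}.$$

The condition on the means in [1, Theorem 2] is thus always satisfied under that theorem's standing assumption. Its approximation statement also follows, on every regular channel. Keep the $M$ largest $q_i$ and absorb the others into the Poisson term. By (2) and the summability of the $q_i$, the error is $o(1/M)$.

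If the costs are nonincreasing, then $\sum_{i>n}\delta_i^2=o(1/n)$. If also $\lambda>0$, the distance in (14) has exact order $1/n$.

## III. Conclusion

We have determined the channels on which packet arrivals at fully-mixed equilibria must converge as the population grows. They are those for which $w(k)/k!$ is log-concave with no internal zeros, and they are also the channels on which a game has at most one FMNE. On these channels, whenever FMNEs exist for infinitely many $n$, the limit is given by the unique solution of (4) and the rate by (14). On every other channel, two cost levels suffice to produce arrivals that oscillate.

Equilibria that are not fully mixed have not been treated. We have also left open when FMNEs exist if the solution of (4) has a persistent index, although (14) covers that case whenever they do.
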